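# Lot-sizing for industrial symbiosis: hardness under stationary costs and a fully polynomial time approximation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lot-sizing problem for industrial symbiosis, one production unit generates a by-product that is disposed of, stored up to a constant capacity, or used as raw material by a second unit. Suzanne, Absi, Borodin and van den Heuvel proved that this problem is NP-hard. We strengthen their result and determine the approximability of the problem, in the version where each unit produces exactly its total demand. For every storage capacity, including zero and infinity, the problem is NP-hard even when all costs are stationary and satisfy all the assumptions of the model. Nevertheless, it admits a fully polynomial time approximation scheme (FPTAS) for every capacity and for time-dependent costs. The scheme needs only one of the model's cost assumptions: disposing of a unit of by-product costs no more than transferring and processing it. Unless P = NP, there is no FPTAS if this assumption is dropped for a storable by-product, or if all assumptions are kept but the capacity varies over time.

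*Keywords:* Production planning, Two-level lot-sizing, By-product, Industrial symbiosis, Approximation scheme

## 1. Introduction

When the residue of one plant can replace the raw material of another, the first plant saves on disposal and the second on purchases. These savings depend on timing. Both plants produce in lots, and a residue that arrives too early has to wait in a storage facility of limited size. The two production plans must therefore be chosen together.

Suzanne et al. (2021) modeled this situation as a two-level lot-sizing problem, called ULS-IS. Their main theoretical result is that ULS-IS is NP-hard, whether the by-product is unstorable or storable with a limited capacity. They solve it with a Lagrangian heuristic that has no known worst-case guarantee. This leaves open whether the problem is hard under stationary costs, which are used in all their experiments, and how closely it can be approximated.

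This paper answers both questions by:

- Proving NP-hardness under stationary costs that satisfy every assumption of the model. One family of instances works for all capacities, including unlimited storage.
- Giving a fully polynomial time approximation scheme (FPTAS) under the assumptions of the model, for every constant capacity. Given $\varepsilon>0$, the scheme returns a feasible plan of cost at most $1+\varepsilon$ times the optimum, in time polynomial in the input length and $1/\varepsilon$.
- Showing that neither the constant capacity nor the single cost assumption used by the scheme can be dropped, unless P = NP.

Section 2 discusses earlier work. Section 3 defines the problem, states the main theorem and proves the NP-hardness result. Section 4 develops the approximation scheme, and Section 5 shows that its assumptions are needed. Section 6 concludes.

## 2. Literature review

### 2.1. Lot-sizing with by-products and returns

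Suzanne et al. (2020) consider one production unit whose by-product is stored and then shipped at a fixed cost. Their problem is NP-hard for time-dependent storage capacities and polynomial for a constant capacity. Suzanne et al. (2021) add the receiving unit, and collaboration between the units is studied further by Suzanne et al. (2024).

The closest result to ours is Proposition 1 of Suzanne et al. (2021). Its reduction copies the time-dependent costs of a capacitated lot-sizing instance and has no storage. It also uses a prohibitive purchasing cost, which violates Assumption (A.4) below. We know of no stronger published hardness result and no published approximation guarantee for ULS-IS.

In the related problem of lot-sizing with remanufacturing, the arrivals of reusable material are given rather than decided. With separate setups, that problem is NP-hard under stationary costs (van den Heuvel, 2004; Retel Helmrich et al., 2014). Arulselvan et al. (2021) show that it has no FPTAS unless P = NP. Our Proposition 3 adapts an idea from this line of work, which is to encode a subset sum in the number of setups.

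### 2.2. Approximation schemes and concave-cost flows

Single-item capacitated lot-sizing admits an FPTAS (van Hoesel and Wagelmans, 2001; Chubanov et al., 2006), as do broad classes of monotone or convex dynamic programs with one state variable (Halman et al., 2014). These results do not cover ULS-IS, whose state consists of three inventory levels.

We use three known ideas:

**(i)** Trimming a dynamic program by keeping one state per class (Ibarra and Kim, 1975; Woeginger, 2000).

**(ii)** Grids made of cumulative demands and multiples of a capacity (Florian and Klein, 1971; Love, 1973). Mehiri et al. (2026) give a recent general treatment.

**(iii)** The forest structure of extreme flows (Zangwill, 1968), combined with planarity to limit their possible values, as in Ahmed et al. (2016).

The new ingredients are an approximate dominance relation that respects the storage capacity exactly (Lemma 2), and a structural result that allows the three-dimensional state space to be trimmed along polynomially many lines (Lemma 4).

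## 3. Problem statement

Two production units, PU1 and PU2, plan over $T$ periods. In period $t$, unit $i$ has a demand $d^i_t$, a setup cost $f^i_t$, a unit production cost $p^i_t$ and a unit holding cost $h^i_t$. Its production, setup indicator and ending inventory are $X^i_t$, $Y^i_t$ and $I^i_t$.

Each unit produced by PU1 generates one unit of by-product, and each unit produced by PU2 consumes one unit of raw material. In period $t$:

- $W_t$ units of by-product are transferred to PU2, at unit cost $b_t=b^1_t+b^2_t$;
- $L_t$ units are disposed of, at unit cost $g_t$;
- $J_t\le B$ units are stored, at unit cost $\hat h_t$;
- $Z_t$ units of raw material are purchased, at unit cost $q_t$.

All data are nonnegative rationals, except that $B=\infty$ is allowed. After scaling quantities and costs, we may assume that they are integers. We write $D^i_t=\sum_{s\le t}d^i_s$ and $x^+=\max\{x,0\}$.

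### 3.1. Straightforward formulation

The ULS-IS problem is to minimize

$$\sum_{t=1}^T\Big(\sum_{i=1}^2\big(f^i_tY^i_t+p^i_tX^i_t+h^i_tI^i_t\big)+\hat h_tJ_t+g_tL_t+b_tW_t+q_tZ_t\Big)$$

over nonnegative variables, with $Y^i_t\in\{0,1\}$, subject to the following constraints for all $i$ and $t$:

$$\begin{aligned}
&I^i_{t-1}+X^i_t=d^i_t+I^i_t, && X^i_t\le (D^i_T-D^i_{t-1})\,Y^i_t,\\
&J_{t-1}+X^1_t=W_t+L_t+J_t, && J_t\le B,\\
&W_t+Z_t=X^2_t, && I^i_0=I^i_T=J_0=J_T=0.
\end{aligned}$$

A feasible solution is called a *plan*. The conditions $I^i_T=0$ say that each unit produces exactly its total demand. They are built into the facility location formulation of Suzanne et al. (2021), although their straightforward formulation omits them. We impose them throughout.

The assumptions of Suzanne et al. (2021), with their numbering, are:

- (A.1) $J_T=0$, which is already among the constraints.
- (A.2) $b^1_t\le g_t$ for all $t$.
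- (A.3) $b^2_t\le q_t$ for all $t$.
- (A.4) $q_t\le p^1_t+b_t$ for all $t$.
- (A.5) $g_t\le p^2_t+b_t$ for all $t$.
- (A.6) $\sum_t\hat h_t\le\sum_t(g_t-b^1_t)$.

### 3.2. Network flow formulation

Take a root $o$ and nodes $(k,t)$ arranged in rows $k=1,\dots,4$ and columns $t=1,\dots,T$. Node $(1,t)$ has supply $d^1_t$, node $(4,t)$ has supply $-d^2_t$, and $o$ balances the total. Each arc is named after the variable it carries:

$$\begin{array}{lll}
X^1_t:(1,t)\to(2,t), & W_t:(2,t)\to(3,t), & X^2_t:(3,t)\to(4,t),\\
I^1_t:(1,t+1)\to(1,t), & J_t:(2,t)\to(2,t+1), & I^2_t:(4,t)\to(4,t+1),\\
L_t:(2,t)\to o, & Z_t:o\to(3,t). &
\end{array}$$

The inventory arcs exist for $1\le t<T$, and only the arcs $J_t$ have a capacity. Plans correspond to feasible flows. Paths and cycles are always undirected. We use two standard facts.

**(F.1)** Some optimal plan is an extreme flow. Such a flow is integral, and its *free* arcs, those whose flow is strictly between its bounds, form a forest.

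**(F.2)** If four distinct nodes appear in a given cyclic order on the outer boundary of a plane graph, every path between the first and third meets every path between the second and fourth (see Ahmed et al., 2016, Lemma 2.6). Without $o$, our network is a plane graph.

### 3.3. Complexity analysis

**Theorem 1.**

**(i)** *For every capacity $B$, including $0$ and $\infty$, ULS-IS is NP-hard even if all costs are stationary and (A.1)–(A.6) hold.*

**(ii)** *Under (A.5), ULS-IS admits an FPTAS, with $B$ part of the input. When $B=0$, (A.4) may be assumed instead of (A.5).*

**(iii)** *Unless P = NP, there is no FPTAS in any of the following cases:*

- *(a) $B>0$, and all assumptions except (A.5) hold;*
- *(b) $B=0$, and all assumptions except (A.4) and (A.5) hold;*
- *(c) all assumptions hold, but $B$ is replaced by time-dependent capacities $B_t$.*

Part (i) is Proposition 1, part (ii) is Proposition 2, and part (iii) consists of Propositions 3 and 4.

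All reductions start from the following form of Subset Sum. We are given positive integers $A,a_1,\dots,a_n,S$ with

$$A\le a_i\le\Big(1+\frac1{4n}\Big)A\quad\text{for all }i,\qquad S\le\sum_i a_i. \tag{1}$$

The question is whether some set $R\subseteq\{1,\dots,n\}$ satisfies $\sum_{i\in R}a_i=S$.

This problem is NP-complete. Indeed, it is NP-complete to decide whether positive integers $a'_1,\dots,a'_n$ of total $2S'$ contain $n/2$ elements of total $S'$ (Garey and Johnson, 1979, problem SP12). Set $A=8nS'$, $a_i=A+a'_i$ and $S=nA/2+S'$. Since $A>2S'$, any subset of total $S$ has $n/2$ elements, so the two instances are equivalent.

**Proposition 1.** *For every $B$, ULS-IS is NP-hard with stationary costs satisfying (A.1)–(A.6).*

*Proof.* Let $T=3n$, $H=20T$, $C=6HA$ and $v_t=T+t$. Note that $T<v_t\le 2T=H/10$. Build the following instance.

- (S.1) In block $i$, made of periods $3i-2$, $3i-1$ and $3i$, the demands of PU1 are $C$, $u_i=Ha_i$ and $e_i=(H-v_{3i-2})a_i$.
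- (S.2) The only demand of PU2 is $d^2_T=nC+HS$.
- (S.3) $p^1=q=b^1=b^2=0$ and $p^2=g=\hat h=3T$.
- (S.4) $h^1=H$, $h^2=1$, $f^1=\tfrac32H^2A$ and $f^2=6THA$.

All six assumptions hold. We derive a lower bound on the cost and show that it is attained exactly when the Subset Sum instance has a solution.

*A lower bound.* The holding cost of PU2 is $\sum_t(T-t)X^2_t=2Td^2_T-\sum_tv_t(W_t+Z_t)$. Moreover, $\sum_tL_t=D^1_T-d^2_T+\sum_tZ_t$. With $c_0=2Td^2_T+3TD^1_T$, the cost of any plan is therefore

$$c_0+\sum_t\big(f^1Y^1_t+HI^1_t\big)+\sum_t\big(f^2Y^2_t-v_tW_t+3TJ_{t-1}+(3T-v_t)Z_t\big).$$

We have $W_t\le X^1_t+J_{t-1}$, and $W_t=Z_t=0$ when $Y^2_t=0$. Hence

$$f^2Y^2_t-v_tW_t+3TJ_{t-1}+(3T-v_t)Z_t\ \ge\ -(v_tX^1_t-f^2)^+. \tag{2}$$

Equality in (2) forces $J_{t-1}=Z_t=0$. It also forces $X^2_t=X^1_t$ if $v_tX^1_t>f^2$, and $X^2_t=0$ if $v_tX^1_t<f^2$. Every plan thus costs at least $c_0+\Phi^*$, where $\Phi^*$ is the minimum, over the production schedules of PU1, of

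$$\Phi=\sum_t\big(f^1Y^1_t+HI^1_t-(v_tX^1_t-f^2)^+\big).$$

*The minimizers of $\Phi$.* Setups aside, postponing the production of $\delta$ units lowers $\Phi$ by at least $(H-2T)\delta$. So a minimizer never produces in a period that starts with positive inventory. It also produces in the first period of every block, because $(H-2T)C=5.4H^2A>f^1$.

This leaves four patterns in each block $i$. Since

$$v_t(u_i+e_i)\le5THA<f^2<v_tC\qquad\text{for all }t,$$

the first lot of a block satisfies $v_tX^1_t>f^2$, and the others satisfy $v_tX^1_t<f^2$. Write $v=v_{3i-2}$ and note that $(H-v)u_i=He_i$. Omitting the common term $f^1+f^2-vC$, the patterns contribute the following amounts.

| Lots | Contribution to $\Phi$ |
|---|---|
| $C,\ u_i+e_i$ | $f^1+He_i$ |
| $C+u_i,\ e_i$ | $f^1+He_i$ |
| $C,\ u_i,\ e_i$ | $2f^1$ |
| $C+u_i+e_i$ | $He_i+(2H-v)e_i$ |

By (1), $He_i\le1.25H^2A<f^1$ and $(2H-v)e_i\ge1.71H^2A>f^1$. The minimizers are therefore the schedules that use one of the first two patterns in every block. In particular, $\Phi^*$ is computable in polynomial time.

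($\Longrightarrow$) Suppose that $R$ solves the Subset Sum instance. Use the second pattern for $i\in R$ and the first otherwise. Transfer the by-product of the first lot of each block immediately, and dispose of the rest immediately. PU2 produces $nC+HS$ units, and (2) is tight in every period. This plan costs $c_0+\Phi^*$. It uses no storage, so it is feasible for every $B$.

($\Longleftarrow$) A plan of cost $c_0+\Phi^*$ minimizes $\Phi$ and makes (2) tight. PU2 then produces exactly the first lots of the blocks. If $R$ is the set of blocks with the second pattern, we get $nC+H\sum_{i\in R}a_i=nC+HS$. □

## 4. Solution method based on approximate dominance

Throughout this section, (A.5) holds. We may assume that $1/\varepsilon$ is a positive integer and that $B\le D^1_T$. Let $\lambda=\varepsilon/(6T)$.

### 4.1. States and steps

A *state* at time $t$ is a real triple $\sigma=(P,E,Q)$. Here $P$ and $Q$ are the cumulative productions of PU1 and PU2, and $E$ is the cumulative quantity of by-product transferred or disposed of. We regard $J=P-E$ as a fourth coordinate, and require

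$$D^1_t\le P\le D^1_T,\qquad D^2_t\le Q\le D^2_T,\qquad E\ge0,\qquad 0\le J\le B.$$

The only state at time $0$ is $(0,0,0)$, and the only state at time $T$ is $(D^1_T,D^1_T,D^2_T)$.

A *step* between states at times $t-1$ and $t$ consists of quantities $X^1_t,W_t,L_t,Z_t\ge0$ such that

$$P_t\le P_{t-1}+X^1_t,\qquad E_t=E_{t-1}+W_t+L_t,\qquad Q_t\le Q_{t-1}+W_t+Z_t. \tag{3}$$

Its cost is the period-$t$ term of the objective, with $X^2_t=W_t+Z_t$, $I^1_t=P_t-D^1_t$, $I^2_t=Q_t-D^2_t$, and a setup for each positive production. The cost without the setups is the *variable cost*.

A step is *exact* if (3) holds with equalities. A sequence of steps from $\sigma$ to time $T$ is a *completion* of $\sigma$. The completions of $(0,0,0)$ by exact steps are plans. The next lemma shows that inexact steps bring no advantage.

**Lemma 1.** *Every completion of $(0,0,0)$ can be turned into a plan with no new setup and no greater variable cost.*

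*Proof.* Replace $P_t$ by $\tilde P_t=\min_{s\ge t}P_s$ and $Q_t$ by $\tilde Q_t=\min_{s\ge t}Q_s$. The sequences $D^1_t$, $D^2_t$ and $E_t$ are nondecreasing, so the new triples are states. No inventory increases.

If $\tilde P_{t-1}<\tilde P_t$, then $\tilde P_{t-1}=P_{t-1}$. Hence $0\le\tilde P_t-\tilde P_{t-1}\le X^1_t$, and likewise $0\le\tilde Q_t-\tilde Q_{t-1}\le W_t+Z_t$. Reduce $X^1_t$, $W_t$ and $Z_t$ until the step is exact, and add the reduction of $W_t$ to $L_t$. By (A.5), the variable cost does not increase. □

### 4.2. Approximate dominance

Partition the nonnegative integers into *classes*: $\{0\}$, and the integers of $[(1+\lambda)^i,(1+\lambda)^{i+1})$ for $i\ge0$. Let $\overline x$ be the largest integer in the class of $x$, so that $x\le\overline x\le(1+\lambda)x$. Define

$$G_t=\{D^1_j+mB:\ 0\le j\le T,\ m\in\mathbb Z,\ |m|\le T-t\},$$

and let $\rho_t(x)$ be the distance from $x$ to $G_t$. Each $\rho_t$ is 1-Lipschitz, and $\rho_{t-1}\le\rho_t$.

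Two integers of $[0,D^1_T]$ are in the same *bucket* if they have the same nearest point of $G_0$ (ties going to the left), lie on the same side of it, and have distances to it in the same class. Buckets are intervals of integers. Their number is polynomial in the input length and $1/\varepsilon$, and

$$|x-x'|\le\lambda\rho_0(x)\qquad\text{whenever $x$ and $x'$ share a bucket.} \tag{4}$$

For integer states $\sigma,\sigma'$ at the same time, we say that $\sigma$ *dominates* $\sigma'$, written $\sigma\succeq\sigma'$, if $P$ and $P'$ share a bucket, $E$ and $E'$ share a bucket, and

$$E\le E',\qquad J\ge J',\qquad Q\ge Q'.$$

This relation is transitive. A dominating state has more material left, and the storage limit may make the excess difficult to remove. The next lemma removes it at a small cost without reducing any later transfer.

**Lemma 2.** *If $\sigma\succeq\sigma'$, every completion of $\sigma'$ can be turned into a completion of $\sigma$ with no new setup and with variable cost multiplied by at most $1+\lambda$.*

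*Proof.* Let $\sigma=(P,E,Q)$ be a state at time $r<T$. Let $(P_t,E_t,Q_t)$, $r\le t\le T$, be the states of the given completion, starting with $\sigma'$. We shift $P_t$ and $E_t$ down by amounts that vanish by time $T$.

Set $\eta_r=(P_r-P)^+$ and $\xi_r=E_r-E$. Dominance gives $\eta_r\le\xi_r$. For $t>r$, let $\kappa_t=\min\{J_t,B-J_t\}$ and

$$\begin{aligned}
\eta'_t&=(\eta_{t-1}-\lambda|P_t-P_{t-1}|)^+, &\qquad \xi'_t&=(\xi_{t-1}-\lambda(E_t-E_{t-1}))^+,\\
\eta_t&=\max\{\eta'_t,\ \xi'_t-\lambda\kappa_t\}, & \xi_t&=\max\{\xi'_t,\ \eta'_t-\lambda\kappa_t\}.
\end{aligned}$$

Then $\max\{\eta_t,\xi_t\}$ is nonincreasing in $t$, and $|\eta_t-\xi_t|\le\lambda\kappa_t$ for $t>r$. We claim that

$$\eta_t\le\lambda\rho_t(P_t),\qquad \xi_t\le\lambda\rho_t(E_t). \tag{5}$$

For $t=r$, this follows from (4). If it holds at $t-1$, the Lipschitz property gives $\eta'_t\le\lambda\rho_{t-1}(P_t)$ and $\xi'_t\le\lambda\rho_{t-1}(E_t)$. The set $G_{t-1}$ contains $G_t$ and $G_t\pm B$, and $P_t-E_t$ is within $\kappa_t$ of $0$ or $B$. Hence

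$$\rho_{t-1}(E_t)\le\rho_t(P_t)+\kappa_t,\qquad \rho_{t-1}(P_t)\le\rho_t(E_t)+\kappa_t.$$

Together with $\rho_{t-1}\le\rho_t$, this proves (5) at $t$.

Now put $\zeta_t=\max_{s\ge t}\xi_s$. We have $\xi_t\le\zeta_t\le\max\{\eta_t,\xi_t\}$. It follows that $\zeta_r=\xi_r$ and, for $t>r$,

$$|\zeta_t-\eta_t|\le\lambda\kappa_t,\qquad 0\le\zeta_{t-1}-\zeta_t\le\lambda(E_t-E_{t-1}). \tag{6}$$

For the last inequality, note that $\zeta_{t-1}>\zeta_t$ implies $\zeta_{t-1}=\xi_{t-1}$, while $\zeta_t\ge\xi'_t$.

The new completion passes through $(P_t-\eta_t,\ E_t-\zeta_t,\ Q_t)$ for $t>r$. These triples are states:

- Since $D^1_t\in G_t$, inequality (5) gives $P_t-\eta_t\ge D^1_t$.
- The sequence $E_t-\zeta_t$ is nondecreasing and starts from $E\ge0$.
- By (6), the new by-product stock $J_t+\zeta_t-\eta_t$ lies in $[0,B]$. It is also at most $(1+\lambda)J_t$.
- At time $T$ we have $\eta_T=0$ and $\kappa_T=0$, so $\zeta_T=0$.

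Keep $W_t$ and $Z_t$, multiply $X^1_t$ by $1+\lambda$, and add $\zeta_{t-1}-\zeta_t$ to $L_t$. Conditions (3) hold because

$$(P_t-\eta_t)-(P_{t-1}-\eta_{t-1})\le P_t-P_{t-1}+\lambda|P_t-P_{t-1}|\le(1+\lambda)X^1_t,$$

and because $P\ge P_r-\eta_r$, $E=E_r-\zeta_r$ and $Q\ge Q_r$.

The inventories of the main products do not increase. By (6) and (A.5), the additional disposal in period $t$ costs at most

$$\lambda g_t(L_t+W_t)\le\lambda\big(g_tL_t+(b_t+p^2_t)W_t\big).$$

The variable cost thus grows by a factor of at most $1+\lambda$. □

### 4.3. The algorithm

Let $\Omega$ consist of $B$, the cumulative demands $D^i_t$, the endpoints of the buckets, and the numbers $\overline x$ for $0\le x\le\max\{D^1_T,D^2_T\}$. In particular, $0\in\Omega$. A *term* is a number $\pm z$ with $z\in\Omega$. Define

$$\Gamma=\{mB+\text{a sum of at most 64 terms}:\ m\in\mathbb Z,\ |m|\le T+1\}.$$

For an integer state $\sigma=(P,E,Q)$, let $N(\sigma)$ be the set of states $\sigma'$, at any time, whose coordinates $P'$, $J'$ and $Q'$ each belong to

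$$\Gamma+\{0,\pm E\}+\{0,\pm J\}+\{0,\pm Q\}.$$

Both $\Gamma$ and $N(\sigma)$ can be listed in polynomial time.

A *line* at time $t$ is the set of integer states in which two of the four coordinates $P,E,J,Q$ have prescribed values. Consider states on one line, with given buckets for $P$ and $E$. Among them, a state that maximizes $J-E+Q$ dominates all the others. Indeed, either only $Q$ varies, or $Q$ and one of $P,E,J$ are fixed, and the claim is immediate in each case.

The algorithm stores *labels* $(t,\sigma,c)$, each made of a time, a state and a cost. It uses two families of lines.

- A line is *primary* if both prescribed values lie in $\Gamma$. A label kept for such a line is primary, and so is the initial label.
- A line at time $t$ is *secondary* if it prescribes $Q=D^2_t$ and a value $P\in P^\circ+\Gamma$, where $P^\circ$ is the $P$-coordinate of a primary label at an earlier time.

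**Algorithm 1** (Approximation scheme)

1. Keep the label $(0,(0,0,0),0)$.
2. For $t=1,\dots,T$, perform two phases.
   - *Extension.* Take each kept label $(r,\sigma,c)$ with $r<t$, and each $\sigma'\in N(\sigma)$ at time $t$. Find a cheapest sequence of exact steps that starts at time $r$ in a state dominated by $\sigma$, stays in $N(\sigma)$, and ends in $\sigma'$. If one exists and costs $c'$, create the candidate $(t,\sigma',c+c')$.
   - *Trimming.* Take each primary or secondary line, each pair of buckets for $P$ and $E$, and each class of costs. Among the matching candidates, if any, keep one that maximizes $J-E+Q$.
3. Trace back a cheapest kept label at time $T$ and collect the setups of its steps. Solve the linear minimum-cost flow problem in which production is allowed only at these setups, and return the resulting plan.

*Running time.* An exact step between two given states is determined by $W_t$. Its cost is linear in $W_t$, so the cheapest such step is found in constant arithmetic time. Each extension is then a shortest path computation in an acyclic graph of polynomial size.

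Costs are integers of polynomial length, so there are polynomially many cost classes. Hence there are polynomially many primary labels. Only primary labels generate secondary lines, so the total number of labels is polynomial too. Algorithm 1 therefore runs in time polynomial in the input length and $1/\varepsilon$.

### 4.4. Structure of an optimal plan

Fix an optimal extreme flow $x^*$, with states $\sigma^*_t$ and forest of free arcs $F^*$. A time $t$ is a *checkpoint*:

- of the *first kind* if $Q^*_t=D^2_t$;
- of the *second kind* if $Q^*_t>D^2_t$, $J^*_t\in\{0,B\}$ and $P^*_t\in\{D^1_0,\dots,D^1_T\}$.

Times $0$ and $T$ are checkpoints of the first kind. In this subsection, $r<t$ are consecutive checkpoints. An arc is *inner* if each of its ends is $o$ or lies in columns $r+1,\dots,t$.

**Lemma 3.** *Consider the graph formed by $o$, the nodes of columns $r+1,\dots,t$, and the inner arcs of $F^*$. Delete at most five arcs, and let $V$ be a union of components of the remaining graph, with $o\notin V$. Then the total supply of $V$ is a sum of at most 42 terms.*

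*Proof.* All arcs $I^2_s$ with $r<s<t$ are free. After the deletions, row 4 therefore splits into at most six intervals, each inside or outside $V$. They contribute at most 12 terms.

Next, restrict $F^*$ to rows 1 and 2 of these columns. We claim that every component $K$ with positive supply contains $(1,r+1)$, $(1,t)$ or $(2,t)$. Suppose that $K$ contains none of them.

Let $(1,v)$ be the last node of $K$ in row 1. Since $v<t$, the arc $I^1_v$ carries no flow, so $P^*_v=D^1_v$. Let $[u,v]$ be the maximal interval of row 1 that ends at $v$ and is connected by free inventory arcs. As $u>r+1$, the arc $I^1_{u-1}$ carries no flow either. PU1 must produce in $[u,v]$, since otherwise this interval would be all of $K$ and would have zero supply. Let $i$ be its last production period in $[u,v]$.

Starting from $(2,i)\in K$, follow free arcs to the right along row 2 as far as possible, to a node $(2,s)$. Then $s<t$ and $J^*_s\in\{0,B\}$. Production in a period $i'\in(i,s]$ would put $(1,i')$ in $K$ and force $i'\le v$, contrary to the choice of $i$. Thus $P^*_s=P^*_i=P^*_v=D^1_v$. This makes $s$ a checkpoint strictly between $r$ and $t$, which is impossible. The claim follows.

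After the deletions, the nodes of positive supply lie in at most eight disjoint connected subgraphs of rows 1 and 2, each inside or outside $V$. Read these nodes from left to right and record the subgraph of each. By (F.2), no two symbols alternate as $a\dots b\dots a\dots b$. A sequence on $k$ symbols without such an alternation has at most $2k-1$ maximal constant runs, which is the standard bound for Davenport–Schinzel sequences of order two. So there are at most 15 runs. The supply of each is a difference of two cumulative demands, which gives at most 30 further terms. □

The next lemma shows that the extension phase can follow $x^*$ from one checkpoint to the next.

**Lemma 4.** *Let $\sigma=(P,E,Q)$ dominate $\sigma^*_r$. There are states $\sigma_r,\dots,\sigma_t$ in $N(\sigma)$, joined by exact steps, with $\sigma\succeq\sigma_r$ and $\sigma_t\succeq\sigma^*_t$. These steps cost at most $1+\lambda$ times the cost of $x^*$ in periods $r+1,\dots,t$. Moreover, one of the following holds.*

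**(a)** *The state $\sigma_t$ lies on a primary line.*

**(b)** *We have $Q_t=D^2_t$, and the arcs $I^1_t$ and $J_t$ belong to $F^*$. Within columns $r+1,\dots,t$, the forest $F^*$ contains two node-disjoint paths: an upper path from $(1,r+1)$ to $(1,t)$ and a lower path from $(2,r+1)$ to $(2,t)$. Furthermore,*

$$P_t-P=mB+z+z' \tag{7}$$

*for an integer $m$ with $|m|\le t-r$ and two terms $z,z'$. Both terms are zero unless inner arcs of $F^*$ connect two of the nodes $(1,t)$, $(2,t)$ and $o$.*

*Proof.* We cut out the columns between the two checkpoints and modify $x^*$ there along at most four cycles.

**Step 1: an auxiliary network.** Keep $o$, columns $r+1,\dots,t$ and the inner arcs. Add a node $\alpha$ of supply $D^1_r$, a node $\omega$ of supply $-D^1_t$, and the arcs

$$\begin{array}{llll}
I^1_r:(1,r+1)\to\alpha, & J_r:\alpha\to(2,r+1), & E_r:\alpha\to o, & I^2_r:o\to(4,r+1),\\
I^1_t:\omega\to(1,t), & J_t:(2,t)\to\omega, & E_t:o\to\omega, & I^2_t:(4,t)\to o.
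\end{array}$$

Again $o$ balances the supplies. Conservation at $\alpha$ and $\omega$ reads $J_s+E_s=D^1_s+I^1_s$ for $s=r,t$. Thus $x^*$ defines a flow in this network.

Declare the following arcs *movable*:

- the inner arcs of $F^*$;
- for $s\in\{r,t\}$ of the first kind, the arc $E_s$ and those of $I^1_s,J_s$ that belong to $F^*$;
- for $s\in\{r,t\}$ of the second kind, the arc $I^2_s$.

Give each movable arc $a$ the following range, where $J=P-E$.

| Arc | Range |
|---|---|
| inner arcs, $J_t$, $I^2_t$ | $[0,\overline{x^*_a}]$, also requiring $J_s\le B$ for all $s$ and $I^2_t\le D^2_T-D^2_t$ |
| $I^1_s$ for $s=r,t$ | values in $[0,\overline{x^*_a}]$ for which $D^1_s+I^1_s$ is in the bucket of $P^*_s$ |
| $E_t$ | the bucket of $E^*_t$ |
| $E_r$ | values at least $E$ in the bucket of $E^*_r$ |
| $J_r$ | $[0,J]$ |
| $I^2_r$ | $[0,Q-D^2_r]$ |

Each range is an interval of integers. It contains $x^*_a$ because $\sigma\succeq\sigma^*_r$.

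**Step 2: removing cycles.** While the movable arcs contain a cycle, push flow around it in a direction that does not increase $E_t$ and does not decrease $J_t$ or $I^2_t$. Stop when some arc blocks the push at an end of its range, and *freeze* one such arc, so that it is no longer movable. The amount pushed may be zero.

A suitable direction always exists. If $t$ is of the second kind, only $I^2_t$ is concerned. Otherwise $I^2_t$ is not movable, and a cycle containing both $J_t$ and $E_t$ changes them in opposite directions.

The inner movable arcs form a forest, and the arcs added at each end raise the dimension of the cycle space by at most two. So at most four arcs are frozen. Let $F$ be the forest of arcs that remain movable. The two ends of each frozen arc $e$ are joined by a unique path $\pi_e$ in $F$.

The resulting integer flow defines $\sigma_r,\dots,\sigma_t$ through $P_s=D^1_s+I^1_s$, $E_s=P_s-J_s$ and $Q_s=D^2_s+I^2_s$. These three sequences are nondecreasing, so the ranges at $r$ and $t$ ensure that every $\sigma_s$ is a state. The steps are exact. The ranges give $\sigma\succeq\sigma_r$, and together with the directions of the pushes they give $\sigma_t\succeq\sigma^*_t$. Every arc $a$ charged in periods $r+1,\dots,t$ carries at most $(1+\lambda)x^*_a$, which proves the cost bound.

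**Step 3: the values of the flows.** Call a frozen arc *inherited* if it is $J_r$ with flow $J$, or $E_r$ with flow $E$, or $I^2_r$ with flow $Q-D^2_r$. Put $y_e=J$, $E$ or $Q$, respectively.

An arc outside $F$ carries $0$ or $B$, with at most eight exceptions: the frozen arcs, and the arcs $I^1_s$ and $E_s$ at an end of the second kind. Each exception carries a sum of at most two terms, plus $y_e$ if it is inherited. There are at most $T+1$ arcs $J_s$.

For $a\in F$, choose a component $V$ of $F-a$ that contains an end of $a$ and does not contain $o$. Conservation over $V$ expresses the flow on $a$ through the supply of $V$ and the flows of arcs outside $F$. By Lemma 3, this supply is a sum of at most 44 terms, counting $\alpha$ and $\omega$. A frozen arc $e$ has exactly one end in $V$ only if $a\in\pi_e$.

Every arc $a$ therefore carries a flow of the form

$$mB+(\text{at most 60 terms})+\sum_{e\text{ inherited}}\theta_{ae}\,y_e,\qquad |m|\le T+1, \tag{8}$$

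where $\theta_{ae}\in\{0,\pm1\}$, and $\theta_{ae}=0$ unless $a=e$ or $a\in\pi_e$. This shows that $\sigma_r,\dots,\sigma_t\in N(\sigma)$.

**Step 4: the two alternatives.** If $t$ is of the second kind, $P_t$ and $J_t$ have not moved and lie in $\Gamma$, so (a) holds. Assume from now on that $t$ is of the first kind. Then $Q_t=D^2_t\in\Gamma$. If one of the three arcs at $\omega$ lies on no path $\pi_e$ with $e$ inherited, then (8) puts one of $P_t,J_t,E_t$ in $\Gamma$, and (a) holds again.

In the remaining case, all three arcs at $\omega$ lie on such paths. A path uses at most two of them, so there are at least two inherited arcs. These must be $J_r$ and $E_r$, since $I^2_r$ is never movable together with either. Hence $P_r=J+E=P$, and $I^1_r$ is the only arc of $F$ at $\alpha$.

The union of $\pi_{J_r}$ and $\pi_{E_r}$ is the smallest subtree of $F$ containing $\alpha$, $(2,r+1)$ and $o$. Node $\omega$ has degree three in it. The subtree thus consists of three paths from $\omega$ to these nodes, disjoint except at $\omega$. One of them is the arc $E_t$. The other two give node-disjoint paths of inner arcs, avoiding $o$, from $\{(1,t),(2,t)\}$ to $\{(1,r+1),(2,r+1)\}$. By (F.2), they are an upper and a lower path as in (b). If $t=r+1$, they are single nodes. The arcs $I^1_t$ and $J_t$ are in $F$, so they were movable and belong to $F^*$.

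**Step 5: proof of (7).** Let $K_0$ be the component of $F-\{\alpha,\omega\}$ containing the upper path. It contains neither $o$ nor a node of the lower path, as $F$ would otherwise have a cycle through $\omega$. By planarity, $K_0$ has no node in row 4. The upper path therefore stays in rows 1 and 2.

Let $K$ be the union of $K_0$ and row 1. If $(1,s)\notin K_0$, the upper path passes through $(2,s)$, so all neighbors of $(1,s)$ lie in $K$. Consequently, $I^1_r$ and $I^1_t$ are the only arcs of $F$ with exactly one end in $K$. All other arcs with exactly one end in $K$ are inner.

The supply of $K$ is $D^1_t-D^1_r$. Conservation over $K$ shows that $P_t-P_r$ equals the net outflow of $K$ on these inner arcs. Those that were never movable contribute $mB$ with $|m|\le t-r$. At most two are frozen, since $J_r$ and $E_r$ are frozen already, and each contributes one term. This is (7).

Finally, suppose that an inner arc $e$ is frozen. The cycle formed by $e$ and $\pi_e$ cannot consist of inner arcs only, because $F^*$ is a forest. It avoids $\alpha$, which is a leaf of $F$, so it passes through $\omega$. Removing $\omega$ leaves a path of inner arcs of $F^*$ between two of $(1,t)$, $(2,t)$ and $o$. If no such path exists, no inner arc is frozen and $z=z'=0$. □

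### 4.5. Performance guarantee

**Proposition 2.** *Under (A.5), Algorithm 1 is an FPTAS for ULS-IS. When $B=0$, there is also an FPTAS under (A.4) alone.*

*Proof.* Let $c^*_t$ be the cost of $x^*$ in periods $1,\dots,t$. By induction, we select for each checkpoint $t$ a kept label $(t,\hat\sigma_t,\hat c_t)$ such that

$$\hat\sigma_t\succeq\sigma^*_t,\qquad \hat c_t\le(1+\lambda)^{t+1}c^*_t. \tag{9}$$

At time $0$, select the initial label. Given the label selected at checkpoint $r$, apply Lemma 4 to $\hat\sigma_r$ and the next checkpoint $t$. The extension phase creates a candidate with state $\sigma_t\succeq\sigma^*_t$ and cost at most

$$\hat c_r+(1+\lambda)(c^*_t-c^*_r)\le(1+\lambda)^{r+1}c^*_t.$$

In case (a), this candidate lies on a primary line. In case (b), we show below that the line prescribing its values of $P$ and $Q$ is secondary. In either case, select the label kept for this line and for the buckets and cost class of the candidate. Its state dominates $\sigma_t$ and its cost is at most $1+\lambda$ times that of the candidate, so (9) holds. The selected label is primary in case (a), and has $\hat P_t=P_t$ in case (b).

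It remains to justify case (b). Let $r_0<r_1<\dots<r_k=t$ be the longest sequence of consecutive checkpoints ending at $t$ in which case (b) was used for every interval $(r_{j-1},r_j]$. The label selected at $r_0$ is primary.

The arcs $I^1_{r_j}$ and $J_{r_j}$ belong to $F^*$. So the upper paths of these intervals join into one path of $F^*$, and the lower paths join into another, disjoint from the first. Contract each of these two paths to a node. The result is still a forest, in which we distinguish the two new nodes and $o$.

Each interval with a nonzero term in (7) provides a path between two distinguished nodes. Different intervals provide arc-disjoint paths. A forest cannot contain three arc-disjoint paths that each join two of three given nodes. Hence at most two intervals have nonzero terms. Summing (7) over the intervals gives

$$P_t-\hat P_{r_0}=mB+(\text{at most four terms}),\qquad |m|\le T.$$

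This difference lies in $\Gamma$, and $Q_t=D^2_t$. The line is therefore secondary, and the induction is complete.

By (9), the label chosen in the last step of Algorithm 1 has cost $c\le(1+\lambda)^{T+1}c^*_T$. It results from at most $T$ extensions, each starting in a state dominated by that of the preceding label. Apply Lemma 2 to these extensions from the last to the first, and then apply Lemma 1. We obtain a plan that uses only collected setups and whose variable cost is at most $(1+\lambda)^T$ times the variable part of $c$.

The minimum-cost flow has no greater variable cost, and all its setups are already counted in $c$. The returned plan thus costs at most

$$(1+\lambda)^{2T+1}c^*_T\le e^{\varepsilon/2}c^*_T\le(1+\varepsilon)c^*_T.$$

The running time was bounded in Section 4.3.

When $B=0$, the linking constraints are $X^1_t=W_t+L_t$ and $X^2_t=W_t+Z_t$. Exchanging PU1 with PU2 and disposal with purchasing gives an equivalent instance and turns (A.4) into (A.5). □

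**Remark 1.** A shortest path over all integer states solves ULS-IS exactly in pseudo-polynomial time, without any cost assumption. Proposition 1 therefore cannot be raised to strong NP-hardness unless P = NP.

## 5. Role of the assumptions

Each reduction in this section builds an instance with integer data and a threshold $k$ polynomial in $n$. The optimum is at most $k$ exactly when the Subset Sum instance (1) has a solution. As the optimum is an integer, an FPTAS with $\varepsilon=1/(k+1)$ would decide this in polynomial time.

Put $M=k+1$. By (F.1), if the optimum is at most $k$, it is attained by a plan in which every variable of unit cost $M$ is zero. All data not specified below are zero.

**Proposition 3.** *Unless P = NP, there is no FPTAS in cases (a) and (b) of Theorem 1(iii).*

*Proof.* Let $k=n$. In case (a), a change in the unit of quantity lets us assume that $B\ge\max_i a_i$. Take $T=3n$ and $d^2_T=S$. The three periods of block $i$ have the following data:

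1. $f^1=1$ and $p^2=g=M$;
2. $p^1=q=g=\hat h=M$;
3. $f^1=1$, $p^2=h^1=\hat h=M$ and $d^1=a_i$.

Every assumption except (A.5) holds.

($\Longrightarrow$) Let $R$ be a solution. For $i\in R$, produce $a_i$ in the first period of block $i$ and transfer the by-product in the second. For $i\notin R$, produce $a_i$ in the third period and dispose of the by-product. This plan costs $n$.

($\Longleftarrow$) Take a plan of cost at most $n$ that uses no variable of cost $M$. PU1 carries no stock between blocks, so it has exactly one setup in each block, in the first or third period. The by-product of a first-period lot must be transferred entirely in the second period. That of a third-period lot must be disposed of. PU2 produces only in second periods, where it cannot purchase. Its total production $S$ is therefore the sum of the $a_i$ over the blocks with a first-period setup.

In case (b), replace the first two periods of each block by a single period with $f^1=1$ and $g=q=M$, and set $\hat h=0$ throughout. Only (A.4) and (A.5) fail, and the same argument applies. □

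With time-dependent capacities, the demand of PU2 and the supply of PU1 can bound the same subset sum from opposite sides.

**Proposition 4.** *Unless P = NP, there is no FPTAS for time-dependent capacities $B_t$, even under (A.1)–(A.6).*

*Proof.* Let $k=n(n+1)/2$, $m=4n$, $\theta=mA$, $C=(m+1)\sum_ia_i$ and $T=6n$. Block $i$ has six periods with the following data.

| Period | $p^1$ | $p^2$ | $q$ | $f^2$ | $h^2$ | $d^2$ | $B_t$ |
|---|---|---|---|---|---|---|---|
| 1 | $0$ | $M$ | $0$ | $0$ | $0$ | $0$ | $(m+1)a_i$ |
| 2 | $M$ | $0$ | $M$ | $n+1-i$ | $0$ | $0$ | $0$ |
| 3 | $0$ | $M$ | $0$ | $0$ | $0$ | $0$ | $C$ |
| 4 | $M$ | $0$ | $M$ | $0$ | $0$ | $C+\theta-ma_i$ | $C$ |
| 5 | $M$ | $0$ | $0$ | $n+1-i$ | $M$ | $ma_i$ | $C$ |
| 6 | $M$ | $0$ | $M$ | $0$ | $0$ | $0$ | $0$ |

As an exception, set $d^2_T=C-S-n\theta$, which is nonnegative by (1). Then $D^2_T=(n+1)C-S$. The only demand of PU1 is $d^1_T=D^2_T-mS\ge0$. Since $g_t=b_t=\hat h_t=0$ and $q_t\le p^1_t$, all six assumptions hold.

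($\Longrightarrow$) Let $R$ be a solution. Put $u_i=ma_i$ for $i\in R$ and $u_i=(m+1)a_i$ otherwise. Let $s_i=\sum_{j\le i}(u_j-\theta)$. Then $0\le s_i\le C$ and $s_n=d^2_T$. In block $i$:

- if $i\notin R$, PU1 produces $u_i$ in period 1, and PU2 uses the by-product in period 2;
- PU1 produces $C$ in period 3, of which PU2 uses $C-s_i$ in period 4 and $s_i$ in period 6;
- if $i\in R$, PU2 purchases and processes $u_i$ units in period 5.

PU2 enters the block with stock $s_{i-1}$. Its stock after period 4 is $0$ or $ma_i$, and its stock after period 5 is $0$. Purchases total $mS$, so PU1 produces exactly $d^1_T$. The plan is feasible and costs $k$.

($\Longleftarrow$) Take a plan of cost at most $k$ that uses no variable of cost $M$. In block $i$, PU2 can use at most $C$ units of by-product in periods 4 to 6. A setup in period 2 lets it use at most $(m+1)a_i$ more. A setup in period 5 lets it purchase at most $ma_i$, since its stock must be zero after that period. By (1), each of these paid setups adds at most $(1+1/m)^2\theta\le(1+1/n)\theta$ units.

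Let $k_i$ be the number of paid setups in the first $i$ blocks. The demand of PU2 in these blocks is at least $i(C+\theta)$. Hence $k_i\ge in/(n+1)>i-1$, that is, $k_i\ge i$. The total setup cost equals $\sum_ik_i$ and is at most $k$, so $k_i=i$ for every $i$. Each block therefore has exactly one paid setup.

Let $R$ be the set of blocks in which this setup is in period 5. The total production of PU2 satisfies

$$(n+1)C-S\le nC+\sum_{i\notin R}(m+1)a_i+\sum_{i\in R}ma_i=(n+1)C-\sum_{i\in R}a_i,$$

so $\sum_{i\in R}a_i\le S$. On the other hand, PU2 must purchase at least $D^2_T-D^1_T=mS$ units, so $\sum_{i\in R}ma_i\ge mS$. Thus $R$ is a solution. □

## 6. Conclusion and perspectives

Under the assumptions of its model, ULS-IS is NP-hard for every storage capacity, even with stationary costs, and it admits an FPTAS. The scheme uses Assumption (A.5) to remove surplus material cheaply. It uses the constant capacity to keep the relevant states on polynomially many lines. For a storable by-product, removing either condition rules out an FPTAS unless P = NP.

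The running time of the scheme is a polynomial of very high degree, which we have not tried to minimize. The result classifies the problem but does not replace the heuristic of Suzanne et al. (2021) in practice. A scheme of low degree, and an extension to several suppliers or receivers, are natural subjects for further research.
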